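# On the Complexity of Minimizing the Entropy of Location in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beauquier, Burago, de Rougemont and Slissenko proposed judging a policy of a finite Markov decision process by the entropy of the state reached after a given number of steps. We prove that, unless NP has deterministic quasi-polynomial time algorithms, this criterion admits essentially no nontrivial efficient approximation, even under total observability. For every $\varepsilon>0$ it is hard, in this sense, to distinguish an $n$-state process where some policy achieves entropy at most $(\log n)^{\varepsilon}$ from one where every policy has entropy at least $(1-\varepsilon)\log n$.

Under the same assumption, the construction rules out polytime approximation within $n^{1-\varepsilon}$ for three further problems: Minimum Monotone Satisfying Assignment for circuits, Target Set Selection, and the smallest witnessing subsystem of a Markov decision process.

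The proof feeds the answers of a probabilistically checkable proof into a hash tree made of lossless expanders. The tree lets the process forget which questions were asked while keeping the entropy of the answers.

## 1 Introduction

### 1.1

A policy of a Markov decision process (MDP) is usually asked to bring the system to a target fixed in advance. Sometimes any destination will do, provided that it is predictable. A robot that will be collected later, for instance, should finish in one of a few places, and the planner may choose which ones.

Beauquier, Burago, de Rougemont and Slissenko [BBRS05, subsection 2.4] introduce a criterion of this kind, the *entropy of location* after $k$ steps. They suggest that it deserves study, and leave it there. For the probability of reaching a target in $k$ steps they give a polytime algorithm under total observability. They also give polytime approximations when each observation is shared by boundedly many states (see also [BdRS96]). We ask whether anything similar is possible for the entropy.

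Some neighbouring questions have been studied. Maximizing the entropy is a convex optimization problem, e. g. see [HKSS19]. Gathering all or almost all of the probability in one state is the synchronization problem of [DMS19]. Akshay, Goyal, Neeraje and Srivastava [AGNS26] consider policies that keep the entropy below a threshold.

The closest approximation result concerns one random step followed by one controlled step. This is the Minimum Entropy Set Cover problem of Halperin and Karp [HK05]. The greedy algorithm solves it with additive error $\log e$, and any smaller constant is NP-hard to achieve [CFJ08].

For longer horizons we show that the trivial bounds $0$ and $\log n$ are essentially all that can be computed. We assume $\mathrm{NP}\not\subseteq\mathrm{QP}$, where QP is deterministic time $2^{(\log N)^{O(1)}}$ on inputs of length $N$. Under this assumption no polytime algorithm separates optimal entropy at most $(\log n)^\varepsilon$ from optimal entropy at least $(1-\varepsilon)\log n$.

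The result has consequences outside control. If we read controlled vertices as OR gates and random vertices as AND gates, a small set of final states becomes a satisfying assignment of small weight for a monotone circuit. The earlier bounds for that problem and its relatives are as follows.

- The least weight is hard to approximate within $2^{(\log n)^{1-\varepsilon}}$ [GM97], [ABMP01]. It is NP-hard to approximate within somewhat larger factors, still of the form $n^{o(1)}$ [DS04], [DHK15].
- Chen [Che09] proved hardness within $2^{(\log n)^{1-\varepsilon}}$ for Target Set Selection, assuming $\mathrm{NP}\not\subseteq\mathrm{QP}$.
- Charikar, Naamad and Wirth [CNW16] reached $n^{1/2-\varepsilon}$ by a recursive construction, under an average-case conjecture about planted dense subgraphs.
- For monotone circuits, an integrality gap $n^{1-\varepsilon}$ is sketched in [CMV23], and parameterized inapproximability is proved in [Mar13].

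We obtain the factor $n^{1-\varepsilon}$ for both problems under Chen's assumption. To our knowledge, no fixed power of $n$ was known for either under a standard worst-case assumption.

The ingredients come from earlier work. Hash trees are due to Merkle [Mer87], and Kilian [Kil92] combined them with probabilistically checkable proofs. Our expanders and extractors are those of Guruswami, Umans and Vadhan [GUV09]. Dispersers were used to enlarge approximation gaps by Zuckerman [Zuc96] and Umans [Uma99]. The new step is to use the tree in the opposite order to Kilian's. The leaves are opened first, and the hash functions are drawn afterwards, level by level. The analysis then needs no cryptographic assumption.

### 1.2

In section 2 we define the model and the criterion, describe graphs by programs, and state the known results that we use.

Section 3 contains the main theorem and its consequences. There we also observe that Rényi entropy of any order greater than 1 can be approximated within a constant factor, so Shannon entropy lies on the boundary of the hard range.

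In section 4 we prove the main theorem.

## 2 Main Notions

Logarithms are binary. Two distributions are *within $\delta$* of each other if their total variation distance is at most $\delta$.

### 2.1 Simple Graphs and Policies.

We consider totally observed processes and use the terminology of [BBRS05]. Our lower bounds need only *simple MDP-graphs* with two actions and fair coins. Each vertex is of one of three kinds.

- A *reliable* vertex has two outgoing edges, and the action selects one. The two edges may have the same head.
- A *random* vertex has two outgoing edges, each followed with probability $1/2$.
- A *trap* is never left.

The graph is *acyclic* if its only cycles are the loops at traps. An acyclic graph with $n$ vertices reaches a trap in fewer than $n$ steps.

A *policy* chooses each action as a function of the whole path so far, possibly at random. We call the one who executes it the *controller*.

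### 2.2 Entropy of Location.

Fix a starting vertex and a horizon $k$. A policy $\sigma$ determines the distribution $\mu_\sigma$ of the vertex occupied after $k$ steps. We put

$$H(\mu)=-\sum_v\mu(v)\log\mu(v),\qquad H^*=\min_\sigma H(\mu_\sigma).$$

Up to sign and the base of the logarithm, this is the criterion of [BBRS05]. It measures the uncertainty of someone who knows the policy but has not watched its execution. Clearly $0\le H^*\le\log n$.

### 2.3 Programs.

A *program of width $W$* is a fixed sequence of instructions acting on a memory of $W$ bits. An instruction does one of the following:

1. it writes a fair coin toss into a cell;
2. it lets the controller write a bit into a cell;
3. it replaces the memory contents by a given function of them.

The last instruction erases everything except designated output cells.

A program with $\Lambda$ instructions defines an acyclic simple graph with at most $(\Lambda+1)2^W$ vertices. A vertex consists of the number of executed instructions and the memory contents. The last layer has one vertex for each string that fits the output cells, and these vertices are the traps.

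Erased information disappears from the vertex, although a policy may still remember it. In our programs every function of type 3 is computable in time polynomial in the size of the input formula.

### 2.4 Known Results.

**Fact 1** (backward induction, e. g. see [BBRS05, Proposition 2]). *In an acyclic graph, the maximum probability of ending in a given set of traps is attained by a deterministic policy that depends only on the current vertex.*

**Fact 2** (PCP theorem [AS98], [ALMSS98]). *There are a constant $\eta>0$ and a polytime transformation $\varphi\mapsto\varphi'$ of 3CNF-formulas with the following properties. If $\varphi$ is satisfiable, so is $\varphi'$. Otherwise every assignment violates at least a fraction $\eta$ of the clauses of $\varphi'$.*

**Fact 3** (lossless expanders [GUV09, Theorems 1.3 and 3.5]). *For all integers $u\ge r\ge2$ and all $\xi\in(0,1)$ there is a map*

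$$\Gamma:\{0,1\}^u\times\{0,1\}^d\to\{0,1\}^{2r+2d},\qquad d=O(\log(u/\xi)),$$

*computable in time polynomial in $u$ and $d$, such that*

$$|\Gamma(A\times\{0,1\}^d)|\ge(1-\xi)2^d|A|\quad\text{whenever }|A|\le2^r.\tag{1}$$

**Fact 4** (extractors [GUV09, Theorem 1.5]). *For all integers $u\ge\lambda\ge2$ and all $\xi\in(0,1)$ there is a map*

$$\mathrm{Ext}:\{0,1\}^u\times\{0,1\}^d\to\{0,1\}^{\lfloor\lambda/2\rfloor},\qquad d=O(\log(u/\xi)),$$

*computable in time polynomial in $u$ and $d$, with the following property. If $y$ takes no value with probability above $2^{-\lambda}$, and $\tau$ is uniform and independent of $y$, then $\mathrm{Ext}(y,\tau)$ is within $\xi$ of uniform.*

## 3 Complexity of Optimization under Total Observability

### 3.1 Hardness of Approximation.

**Theorem 1.** *For every fixed $\varepsilon\in(0,1)$, a 3CNF-formula $\varphi$ can be transformed in deterministic quasi-polynomial time into an acyclic simple MDP-graph with $n\ge|\varphi|$ vertices. The graph has a set $F$ of traps, whose size is even and at least $n^{1-\varepsilon}$, and $|F|$ other distinguished vertices called sources. It has the following properties.*

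*(a) If $\varphi$ is satisfiable, there are a set $F_0\subseteq F$ with $|F_0|\le2^{(\log n)^\varepsilon}$ and a policy that surely ends in $F_0$ from every source. From any one source, this policy can visit at most $n^\varepsilon$ vertices.*

*(b) If $\varphi$ is unsatisfiable, then for every policy:*

- *(b1) from every source, the final vertex is within $\varepsilon$ of uniform on $F$;*
- *(b2) from a uniformly chosen source, any given set of at most $n^{1-\varepsilon}$ vertices is visited with probability at most $\varepsilon$.*

The proof is given in section 4.

**Theorem 2.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{QP}$, and let $\varepsilon\in(0,1)$. No deterministic quasi-polynomial time algorithm solves the following problem for all large $n$.*

Given *an acyclic simple MDP-graph with $n$ vertices and a starting vertex, with horizon $k=n$,*

distinguish *between $H^*\le(\log n)^\varepsilon$ and $H^*\ge(1-\varepsilon)\log n$.*

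**Proof.** Apply Theorem 1 with $\varepsilon/3$ and start at any source. In case (a),

$$H^*\le\log|F_0|\le(\log n)^\varepsilon.$$

In case (b), let $\mu$ be the final distribution of any policy. The pointwise minimum of $\mu$ and the uniform distribution on $F$ has total mass $c\ge1-\varepsilon/3$. So $\mu$ is a mixture in which one component has weight $c$ and all its probabilities at most $1/(c|F|)$. By concavity of the entropy, for large $n$,

$$H(\mu)\ge c\log(c|F|)\ge(1-\varepsilon/3)^2\log n-1\ge(1-\varepsilon)\log n.$$

A composition of quasi-polynomial algorithms is quasi-polynomial. Hence an algorithm for the problem would put 3SAT in QP. □

Under the same assumption, it follows that an efficiently computed upper bound on $H^*$ cannot be guaranteed to lie within a factor $(\log n)^{1-\varepsilon}$ of $H^*$. Nor can it be guaranteed to lie within an additive error $(1-\varepsilon)\log n$.

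### 3.2 Entropies of Other Orders.

The Rényi entropy of order $\alpha\neq1$ is

$$H_\alpha(\mu)=\frac1{1-\alpha}\log\sum_{v:\,\mu(v)>0}\mu(v)^\alpha,$$

and $H_1=H$. For $0\le\alpha\le1$ it lies between $H(\mu)$ and the logarithm of the size of the support. So Theorem 2 holds for all these orders, with the same proof. The next simple observation shows that the range cannot be extended.

**Proposition 1.** *Let $\alpha>1$. For totally observed MDPs with the horizon given in unary, a policy minimizing $H_\alpha$ within a factor $\alpha/(\alpha-1)$ can be found in polytime.*

**Proof.** For each vertex $v$, maximize by backward induction the probability of being at $v$ at time $k$. The best of these policies minimizes $H_\infty(\mu)=-\log\max_v\mu(v)$. It remains to apply the inequalities $H_\infty\le H_\alpha\le\frac{\alpha}{\alpha-1}H_\infty$. □

### 3.3 Relations with Monotone Circuits and Target Set Selection.

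We consider three minimization problems.

(i) *Minimum Monotone Satisfying Assignment.* Given a circuit of binary AND and OR gates with $n$ nodes, find a satisfying assignment with the fewest ones.

(ii) *Smallest Witnessing Subsystem* (cf. [FJB20]). Given an MDP with $n$ states, a starting state and a target set, find a smallest set $S$ of states such that some policy reaches the target, without leaving $S$, with probability at least $1/2$.

(iii) *Target Set Selection.* We are given an undirected graph with $n$ vertices and a threshold at each vertex. Some vertices, the *seeds*, are made active. Any other vertex becomes active once the number of its active neighbours reaches its threshold. Find the fewest seeds that eventually activate the whole graph.

Each problem has a trivial approximation within the factor $n$.

**Theorem 3.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{QP}$. For every $\varepsilon>0$, none of the problems (i)–(iii) has a polytime approximation within $n^{1-\varepsilon}$. For (iii) this holds even when all thresholds are 1 or 2.*

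**Proof.** Take the graph $G$ of Theorem 1 with a small parameter $\delta\le1/10$. For each problem we construct an instance with at most $9n$ nodes. For large $n$ its optimum is at most $n^\delta$ in case (a), and at least $n^{1-\delta}/3$ in case (b). Taking $\delta\le\varepsilon/3$ then proves the theorem.

(i) Turn traps into inputs, reliable vertices into OR gates and random vertices into AND gates. The arguments of a gate are the successors of its vertex, and the output is one of the sources. By induction along the graph, a set of inputs satisfies the circuit exactly when some policy surely ends in that set. In case (a) the set $F_0$ does so. In case (b), property (b1) shows that such a set has at least $(1-\delta)|F|$ elements.

(ii) Start at a source and take $F$ as the target. In case (a), take the vertices that the given policy can visit. In case (b), property (b1) forces $|S\cap F|\ge(1/2-\delta)|F|$.

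(iii) We first use directed edges, so that a vertex counts only its active in-neighbours. Delete the loops at the traps of $G$, merge parallel edges, and reverse all edges. A random vertex with two distinct successors in $G$ gets threshold 2, and every other vertex gets threshold 1. Finally, match the sources with the traps, and add an edge from each source to its trap.

In case (a), the seeds $F_0$ activate all sources, as in (i). The sources activate all traps, and the traps activate the rest.

In case (b), suppose that a set $S$ of at most $n^{1-\delta}$ seeds activates everything. Applying (b2) to a set of $|S|$ sources shows that $|S|\le\delta|F|$. Activate the vertices one at a time, and stop when the set $U$ of active traps has size $|F|/2$.

Consider the policy on $G$ that moves from each active reliable vertex outside $S$ to a successor activated earlier. From any active vertex it surely visits $S\cup U$. From an active source it ends in $U$ with probability at most $1/2+\delta$, by (b1). So it visits $S$ with probability at least $1/2-\delta$. By (b2), the fraction of active sources is therefore at most $\delta/(1/2-\delta)\le1/4$.

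Every trap in $U$ is a seed or is matched with an active source. Hence $|U|\le(\delta+1/4)|F|<|F|/2$, a contradiction.

To remove the directions we use a one-way gadget, as in [Che09]. Replace each edge $u\to v$ by four new vertices $p_1,p_2,p_3,p_4$, with thresholds $1,1,1,2$, and the undirected edges

$$up_1,\quad p_1p_2,\quad p_1p_3,\quad p_2p_4,\quad p_3p_4,\quad p_4v.$$

An active $u$ activates the whole gadget, so any seed in the gadget can be replaced by $u$. In a gadget without seeds, no vertex becomes active before $u$. Thus the optimum is unchanged. There are at most $2n$ gadgets, which gives at most $9n$ vertices. □

We do not know whether Theorems 2 and 3 hold under the weaker assumption $\mathrm P\ne\mathrm{NP}$, or whether the factor in Proposition 1 is optimal.

## 4 Proof of Theorem 1

Suppose the controller is asked for the value of a random variable of a formula. If the formula is satisfiable, the answer can be a function of the question. If it is far from satisfiable, the questioning can be arranged so that the answer must carry some extra entropy.

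The difficulty is that the question has much more entropy than the answer, and repetition multiplies the two equally. So we make the process forget the questions while preserving the entropy of the answers. We then extract this entropy into a register, and reuse the working memory until the register accounts for almost all of the state.

### 4.1 Tests.

A *test* is a program, started with empty memory, that outputs an *address* $x\in\{0,1\}^a$ and a *value* $y\in\{0,1\}^b$. We require that $x$ be a function of the coin tosses alone.

- A test is *consistent* if there are a table $w:\{0,1\}^a\to\{0,1\}^b$ and a policy under which $y=w(x)$ surely.
- A test is *$(g,\delta)$-spread* if $\Pr[y\in L(x)]\le\delta$ for every policy and every family of lists $L(x)\subseteq\{0,1\}^b$ with $|L(x)|<2^g$.

Let $\varphi'$ be given by Fact 2, and put $\beta=\eta/8$. Choose $m=O(\log|\varphi|)$ so that $2^m$ is at least $|\varphi|$ and at least the numbers of variables and clauses of $\varphi'$. We also take $m$ larger than a suitable constant depending on $\varepsilon$.

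**Lemma 1.** *There is a test $T_0$ of width and length $O(m)$, with $a=m$ and $b=1$, that is consistent if $\varphi$ is satisfiable and $(1,1-\beta)$-spread otherwise.*

**Proof.** Repeat the clauses of $\varphi'$ cyclically to obtain a list of $2^m$ clauses. Each clause keeps at least half of its relative frequency. The test proceeds as follows.

1. Toss $m$ coins to select a clause.
2. Let the controller write three bits. Through a fixed surjection, these name a satisfying assignment of the variables of that clause.
3. Toss two coins to select a variable of the clause, each with probability at least $1/4$.
4. Output this variable and its assigned value.

A satisfying assignment of $\varphi'$ is a table that witnesses consistency.

Suppose $\varphi$ is unsatisfiable. Lists with fewer than two elements can be extended to an assignment $w$. With probability at least $\eta/2$ the selected clause is violated by $w$. The controller's assignment then differs from $w$ at some variable, which is selected with probability at least $1/4$. □

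### 4.2 Repetition.

Let $T^t$ be the test that runs $T$ in succession $t$ times. Its address is $X=(x_1,\dots,x_t)$ and its value is $Y=(y_1,\dots,y_t)$.

**Lemma 2.** *If $T$ is $(g,1-\beta)$-spread and $g\ge1$, then $T^t$ is $(\beta tg/4,\ \delta_t)$-spread, where*

$$\delta_t=e^{-\beta^2t/2}+2^{-\beta t/4}.$$

**Proof.** Fix a policy. Let $p_j$ be the conditional probability of the realized value $y_j$, given $x_j$ and the outputs of the earlier runs. The address $x_j$ depends only on the coins of run $j$, so it is independent of those outputs. Therefore the conditional probability of the realized $Y$, given $X$, equals $p_1\cdots p_t$.

Call run $j$ *light* if $p_j\le2^{-g}$. Given the earlier outputs, run $j$ is governed by a mixture of policies for $T$. For each address, fewer than $2^g$ values have conditional probability above $2^{-g}$. Since $T$ is spread, run $j$ is light with conditional probability at least $\beta$. By the Azuma–Hoeffding inequality, the probability of having fewer than $\beta t/2$ light runs is at most $e^{-\beta^2t/2}$.

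For every other outcome we have $\Pr[Y\mid X]\le2^{-\beta tg/2}$. Let all lists $L(X)$ have fewer than $2^{\beta tg/4}$ elements. Then the outcomes of this kind with $Y\in L(X)$ have total probability at most $2^{-\beta tg/4}\le2^{-\beta t/4}$. □

### 4.3 Forgetting the Addresses.

We use expansion in the following standard form.

**Lemma 3.** *Let $\Gamma$ satisfy (1). Let $U$ be a random string with at most $2^r$ possible values, and let $\tau\in\{0,1\}^d$ be uniform and independent of $U$. Then some function recovers $U$ from $\Gamma(U,\tau)$ with probability at least $1-\xi$.*

**Proof.** Let $p$ be the distribution of $U$. Say that $z$ is a neighbour of $v$ if $z=\Gamma(v,\tau)$ for some $\tau$. Decode $z$ as a most probable string of which it is a neighbour. The probability of success is at least

$$2^{-d}\sum_z\max\{p(v):z\text{ is a neighbour of }v\}=2^{-d}\int_0^1|\Gamma(A_\theta\times\{0,1\}^d)|\,d\theta,$$

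where $A_\theta=\{v:p(v)>\theta\}$ and an empty maximum is zero. By (1), this is at least $(1-\xi)\int_0^1|A_\theta|\,d\theta=1-\xi$. □

The decoder is used only in the analysis and need not be efficient.

Let $T$ be a test of width $W$, with address length $a$ and value length $b$. Given $t$ and $\xi$, put

$$r=tb,\qquad D=3r,\qquad h=a+\lceil\log t\rceil.$$

Take $\Gamma$ from Fact 3 with $u=2D$. Assume $2d\le r$, as will be the case below. After padding its output with zeros, $\Gamma$ maps two $D$-bit labels and a $d$-bit seed to one $D$-bit label.

Consider the complete binary tree of height $h$ whose leaves are the pairs $(j,x)$, with $1\le j\le2^{\lceil\log t\rceil}$ and $x\in\{0,1\}^a$. We define a new test $T'$.

1. Run $T^t$ and erase everything except $X$ and $Y$. Call the $t$ distinct leaves $(j,x_j)$ and all their ancestors *marked*. Label the leaf $(j,x_j)$ by $y_j$, padded to $D$ bits.
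2. For $i=1,\dots,h$, do the following in order.
   - The controller writes a label for each unmarked node of height $i-1$ whose sibling is marked.
   - Toss a seed $\tau_i\in\{0,1\}^d$.
   - Give each marked node $v$ of height $i$ the label $\Gamma(U_v,\tau_i)$, where $U_v$ is the ordered pair of labels of its children.
   - Erase the labels of height $i-1$.
3. Output the address $\tau=(\tau_1,\dots,\tau_h)$ and, as the value, the label $Z$ of the root.

To make the instruction sequence fixed, the controller always writes $t$ labels per level, and superfluous ones are ignored. The marked nodes are determined by $X$, and there are at most $t$ of them on each level. So $T'$ has

$$\text{address length }hd,\qquad\text{value length }3tb,\qquad\text{width }W+O\big(t(h+D)+hd\big).\tag{2}$$

The address of $T^t$ had $ta$ bits. The length of the new address depends only polylogarithmically on $t$.

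**Lemma 4.** *If $T$ is consistent, so is $T'$. If $T^t$ is $(g,\delta)$-spread, then $T'$ is $(g,\ \delta+th\xi)$-spread.*

**Proof.** Let $w$ be a table for $T$. Define the *true label* of a leaf $(j,x)$ to be $w(x)$, padded to $D$ bits. Define the true label of a node of height $i$ by applying $\Gamma(\cdot,\tau_i)$ to the true labels of its children.

True labels of height $i-1$ depend only on $w$ and $\tau_1,\dots,\tau_{i-1}$. So the controller can follow $w$ in step 1 and write true labels in step 2. Then $Z$ is the true label of the root, which is a function of $\tau$ alone. This proves consistency.

For the second assertion, fix lists $L(\tau)$ with fewer than $2^g$ elements. The event $Z\in L(\tau)$ is that of ending in a fixed set of traps. By Fact 1, it suffices to consider a deterministic policy that depends only on the current vertex. Fix such a policy.

After step 1 the vertex is determined by $(X,Y)$. Hence, for a marked node $v$ of height $i$, the pair $U_v$ is a function of $X$, $Y$ and $\tau_1,\dots,\tau_{i-1}$.

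Condition on $X$ and $\tau_1,\dots,\tau_{i-1}$. Since $Y$ has $r$ bits, $U_v$ has at most $2^r$ possible values. The seed $\tau_i$ is uniform and independent of it. By Lemma 3 there is a decoder, depending on $v,X,\tau_1,\dots,\tau_{i-1}$, that recovers $U_v$ from the label of $v$ with probability at least $1-\xi$. There are at most $th$ marked internal nodes. So, with probability at least $1-th\xi$, all these decoders are correct on the actual labels.

Given $X$, $\tau$ and any string $z\in\{0,1\}^D$, put $z$ at the root and apply the decoders downwards through the marked nodes. The labels obtained at the marked leaves, with the padding positions dropped, form a string $\widehat Y(X,\tau,z)$. When all decoders are correct, $\widehat Y(X,\tau,Z)=Y$. Therefore

$$\Pr[Z\in L(\tau)]\le th\xi+\Pr\big[Y\in\{\widehat Y(X,\tau,z):z\in L(\tau)\}\big].$$

The seeds are tossed after step 1, so $\tau$ is independent of $(X,Y)$. For each fixed $\tau$, the set on the right is a list that depends only on $X$ and has fewer than $2^g$ elements. As $T^t$ is $(g,\delta)$-spread, the last probability is at most $\delta$. □

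### 4.4 Iteration and Extraction.

Put $J=\lceil4/\varepsilon\rceil$. From now on, constants in asymptotic notation may depend on $\varepsilon$.

**Lemma 5.** *There is a program $E$ of width $O(m^{J+1})$ and length $m^{O(1)}$, with an output of $\ell=\Theta(m^J)$ bits, such that:*

- *if $\varphi$ is satisfiable, some policy keeps the output in a set of at most $2^{m^2}$ strings;*
- *otherwise, under every policy, the output is within $2m^{-7}$ of uniform.*

**Proof.** Start from $T_0$ and define $T_j=(T_{j-1})'$ for $j=1,\dots,J$, always with $t=m$ and $\xi=m^{-10}$.

By (2), the value length of $T_j$ is $(3m)^j$. At every stage $m\le r\le m^{O(1)}$, so $d=O(\log m)$ and the condition $2d\le r$ holds for large $m$. By (2) again, the address length of $T_j$ is $O(m\log^jm)$ and its width is $O(m^{j+1})$. Its length is $m^{O(1)}$.

If $\varphi$ is satisfiable, all the tests $T_j$ are consistent, by Lemmas 1 and 4.

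Suppose $\varphi$ is unsatisfiable. For large $m$, at every stage, $h\le m^2/2$ and

$$\delta_m+mh\xi\le m^{-7}\le1-\beta.$$

Lemmas 1, 2 and 4 then show by induction that $T_j$ is $((\beta m/4)^j,\ m^{-7})$-spread for $1\le j\le J$.

Let $g=(\beta m/4)^J$ and $\lambda=\lfloor g\rfloor-1$. Take the extractor of Fact 4 for inputs of $(3m)^J$ bits, with this $\lambda$ and with error $m^{-7}$. The program $E$ runs $T_J$, tosses a seed of $O(\log m)$ bits, and applies the extractor to the value $y$ of the test. Its output has $\ell=\lfloor\lambda/2\rfloor=\Theta(m^J)$ bits.

In the consistent case, a suitable policy makes the output a function of the address and the last seed. Together these have $O(m\log^Jm)\le m^2$ bits.

In the spread case, fix a policy. Fewer than $2^g$ values of $y$ have probability above $2^{-g}$. Using them as the list at every address, we see that their total probability is at most $m^{-7}$. Conditioning on the remaining values changes the distribution by at most $m^{-7}$, and leaves all probabilities at most $2^{1-g}\le2^{-\lambda}$. Fact 4 now gives the assertion. □

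### 4.5 Construction of the MDP-graph.

The output of $E$ is shorter than its working memory, so its traps form only a small part of its graph. We correct this by running $E$ many times in the same working memory.

Let $q=m^2$. The final program has a *register* of $q$ blocks of $\ell$ bits each, and one working memory for $E$. It has $q$ phases. In phase $j$ it runs $E$. Then, in a single instruction, it overwrites block $j$ with the output and erases the working memory.

The sources are the initial vertices with arbitrary register and empty working memory. The traps are the final vertices, one for each register content. Thus $|F|=2^B$, where $B=q\ell=\Theta(m^{J+2})$, and

$$2^B\le n\le2^{B+O(m^{J+1})}.\tag{3}$$

For large $m$ this gives $|F|\ge n^{1-\varepsilon/2}$ and $n\ge|\varphi|$. The edges leaving any vertex can be computed in time polynomial in $|\varphi|$. Since $m=O(\log|\varphi|)$, the whole graph is built in quasi-polynomial time.

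**The satisfiable case.** In each phase use the policy of Lemma 5, whose outputs lie in a set $A$ with $|A|\le2^{m^2}$. From any source, the final register lies in $F_0=A^q$. Since $\varepsilon(J+2)>4$, for large $m$ we have

$$\log|F_0|\le m^4\le(\log n)^\varepsilon.$$

From a fixed source, the register takes at most $(q+1)2^{m^4}$ values over all executions. The rest of the vertex takes at most $2^{O(m^{J+1})}$ values. As $J\ge4$, the policy can visit at most $2^{O(m^{J+1})}\le n^\varepsilon$ vertices. This proves (a).

**The unsatisfiable case.** Fix any policy. Conditionally on the entire history before phase $j$, it induces a policy for $E$. By Lemma 5, the new block is then within $2m^{-7}$ of uniform. So we can couple the new blocks, one after another, with uniform blocks that are independent of each other and of the initial register. The coupling fails with probability at most $2qm^{-7}=2m^{-5}$.

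From any source, the final register is therefore within $2m^{-5}\le\varepsilon$ of uniform. This proves (b1).

Now let the source be uniform. The same coupling shows that the register after $j$ phases is within $2m^{-5}$ of uniform, for each $j=0,\dots,q$. The register changes only at the ends of phases. Hence a path can visit a set $S$ only if one of these $q+1$ register contents is the register of some vertex of $S$. For $|S|\le n^{1-\varepsilon}$, the probability of this is at most

$$(q+1)\left(\frac{|S|}{2^B}+2m^{-5}\right)\le(m^2+1)\left(n^{-\varepsilon/2}+2m^{-5}\right)\le\varepsilon$$

for large $m$, by (3). This proves (b2) and completes the proof of Theorem 1. □
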